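\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{clproof}{\begin{proof}[Proof of the claim]}{\end{proof}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mX}{\mathcal{X}}
\DeclareMathOperator{\rk}{rk}

\title{\textbf{Optimal LRCs: Rigidity, Length, and the MDS Bound}}
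\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove the MDS bound $n\le q+1$ for optimal linear locally recoverable codes (LRCs) in two parameter ranges. First, let $q$ be an odd prime and let the locality $r\ge 4$ be a proper divisor of the dimension $k$. We show that an optimal LRC of minimum distance at least $44q/45$ has the tensor form of a Tamo--Barg code, and therefore length at most $q+1$. This bound is attained, it covers dimensions that grow linearly with $q$, and it extends to $(r,\delta)$-locality. Second, for large $r$ we obtain $n\le q+1$ for all residues of $k$ modulo $r$ outside a proportion $O(\log\log r/\log r)$, provided that $k\ge 2r^2$ and that the characteristic is large compared to $k$. Both proofs compare the evaluation points of the Reed--Solomon codes that arise by shortening.
\end{abstract}

\medskip
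\section{Introduction}

A linear code has \textit{locality} $r$ if each of its coordinates is a function of at most $r$ other coordinates. The length $n$, dimension $k$, and minimum distance $d$ of such a \textit{locally recoverable code} satisfy $d\le n-k-\lceil k/r\rceil+2$ by~\cite{GHSY}, and the code is called \textit{optimal} if equality holds. Optimal LRCs are the counterpart of MDS codes in distributed storage, and a basic problem is to find the smallest field over which they exist.

Tamo and Barg~\cite{TB} constructed optimal LRCs of length up to $q$, and Jin, Ma, and Xing~\cite{JMX} reached $q+1$, the length of the longest Reed--Solomon codes. It is natural to ask when $q+1$ is the limit. It is not always so. Codes of small fixed distance can have length superlinear in $q$~\cite{GXY}, and for $k\equiv 1\pmod r$ elliptic curves give lengths up to $q+2\sqrt q$ for certain localities~\cite{LMX}.

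In the other direction, Gruica, Jany, and Ravagnani~\cite{GJR} used generalized weights to show that an optimal LRC with $k\not\equiv1\pmod r$ has $d\le q$, and that $n\le 3q$ if moreover $k\le q$. The bound on $d$ also appears in~\cite{Hao}; see~\cite{GXY,LWXY} for further bounds on the length. The inequality $d\le q$ reflects the fact that shortening an optimal LRC on $\lceil k/r\rceil-1$ repair groups leaves an MDS code. One such code says nothing about the coordinates that were removed. Even the MDS conjecture, proved for prime fields in~\cite{Ball} and recently announced in general~\cite{MDS}, gives in this way only
\[
n\le q+1+(\lceil k/r\rceil-1)(r+1).
\]

In this paper we remove the last term in two parameter ranges, by using many shortened codes at once. When $q$ is odd, $d$ is close to $q$, and these codes have dimension at least~$3$, theorems of Segre~\cite{Segre} and Voloch~\cite{Voloch} show that each of them is a Reed--Solomon code. A priori each has its own evaluation points. Our task is to turn these into a single injective map from the coordinates to the projective line.

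Section~\ref{sec:prelim} collects the definitions and the known results that we need. In Section~\ref{sec:rigid} we prove a rigidity theorem for the case where $r\ge4$ is a proper divisor of $k$ and $d>2$: if the shortened codes are Reed--Solomon codes, then the whole code has the tensor form of the Tamo--Barg construction. Section~\ref{sec:bounds} derives the consequences. For such $r$ and $k$, and for an odd prime $q$, we obtain
\[
q\ge\min\{n-1,\ 45d/44\}.
\]
In particular $n\le q+1$ whenever $k+k/r\le q/45$. In this range, which contains codes of constant rate, the constructions of~\cite{TB,JMX} are therefore as long as possible when $r+1$ divides $q\pm1$. We also treat $(r,\delta)$-locality and, in a narrower range, all fields of odd order.

Section~\ref{sec:residue} concerns dimensions that are not multiples of $r$. The shortened codes can then be much smaller than a repair group, and the argument of Section~\ref{sec:rigid} has no counterpart. We differentiate along an algebraic family of repair groups instead. This gives $n\le q+1$ for almost all residues of $k$ modulo $r$ as $r\to\infty$, when $k\ge2r^2$ and the characteristic is sufficiently large in terms of $k$.

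\bigskip
\section{Optimal Locally Recoverable Codes}\label{sec:prelim}

Throughout, $\mC\le\F_q^n$ is a linear code of dimension $k$ and minimum distance $d$, with no identically zero coordinate. The \textbf{column} of a coordinate $P\in[n]$ is the linear form $c\mapsto c_P$ on $\mC$. For $T\subseteq[n]$ we write $\pi_T$ for the projection onto $T$. The \textbf{rank} of $T$ is $\rk(T)=\dim\pi_T(\mC)$, and its \textbf{nullity} is $|T|-\rk(T)$.

\begin{definition}
Let $r\ge1$ and $\delta\ge2$. A \textbf{repair group} is a nonempty set $G\subseteq[n]$ with $|G|\le r+\delta-1$ such that $\pi_G(\mC)$ has minimum distance at least $\delta$. The code $\mC$ is an \textbf{$(r,\delta)$-LRC} if its repair groups cover $[n]$. For $\delta=2$ we speak of an LRC with \textbf{locality}~$r$.
\end{definition}

\begin{notation}
We put $N=r+\delta-1$ and $t=\lceil k/r\rceil$, and we write $k=(t-1)r+s$ with $1\le s\le r$.
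\end{notation}

By~\cite{GHSY,PKLK}, every $(r,\delta)$-LRC satisfies
\begin{equation}\label{eq:singleton}
d\le n-k+1-(t-1)(\delta-1).
\end{equation}
The code is \textbf{optimal} if equality holds. The next two lemmas are of a standard type; compare~\cite{GHSY,SDYL,GXY}. We include proofs, since we never assume that the repair groups are disjoint.

\begin{lemma}\label{lem:nullity}
Let $\mC$ be an optimal $(r,\delta)$-LRC.
\begin{itemize}
\item[(i)] A set of rank less than $k$ has nullity at most $(t-1)(\delta-1)$.
\item[(ii)] Let $T$ be a union of $t-1$ disjoint repair groups of size $N$. Then $\rk(T)=(t-1)r$, and the codewords that vanish on $T$ form an MDS code of dimension $s$ and distance $d$ on $[n]\setminus T$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), add coordinates that each raise the rank, until the rank is $k-1$. This does not change the nullity. A nonzero codeword vanishes on the resulting set, so its size is at most $n-d=k-1+(t-1)(\delta-1)$.

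For (ii), each repair group has rank at most $r$ by the Singleton Bound. Hence $\rk(T)\le(t-1)r<k$, and (i) forces equality. The code in question thus has dimension $s$, length $n-(t-1)N=d+s-1$, and distance at least $d$.
\end{proof}

We call the MDS codes in part (ii) the \textbf{residual codes} of $\mC$.

\begin{lemma}\label{lem:groups}
Let $\mC$ be an optimal $(r,\delta)$-LRC.
\begin{itemize}
\item[(i)] If $k=tr$ and $t\ge2$, then the repair groups have size $N$ and partition $[n]$, and the union of any $t$ of them has rank $k$. In particular $n=\ell N$ and $d=(\ell-t)N+\delta$ for some integer $\ell$.
\item[(ii)] If $\delta=2$ and $t\ge2r$, then there are at least $(n-r^2)/(r+1)$ disjoint repair groups of size $r+1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that adding a repair group $G$ to a set $T$ raises the rank by $\rho\ge1$. The codewords vanishing on $T$ give a code on $G\setminus T$ of dimension $\rho$ and distance at least $\delta$. So $|G\setminus T|\ge\rho+\delta-1$. Thus $\rho\le r$, and the nullity rises by at least $\delta-1$.

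Call a sequence of repair groups \textit{increasing} if each member raises the rank of the union of the earlier ones. An increasing sequence of length $j<t$ extends to one of length $t$. The union of the latter has nullity at least $t(\delta-1)$, hence rank $k$. Therefore $\rho=r$ at each step, and the groups are disjoint and of size $N$.

Let $T$ be the union of an increasing sequence of length $j<t$. Then every $P\notin T$ raises the rank of $T$. Otherwise, adding $t-1-j$ rank-raising groups to $T\cup\{P\}$ would contradict Lemma~\ref{lem:nullity}(i). Now a single repair group is an increasing sequence, so it has size $N$. Two distinct groups then form an increasing sequence, so they are disjoint. Hence any $t$ distinct groups form an increasing sequence.

(ii) Every coordinate lies in a minimal dependent set of size at most $r+1$. Cover $[n]$ by a sequence of such sets, each containing a coordinate outside the earlier ones. The sequence has at least $t$ members, as $n>(t-1)(r+1)$. Call a member \textit{deficient} if it has size at most $r$ or meets an earlier member.

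Suppose that there are $r$ deficient members. Select them, together with one earlier member meeting each of them whenever one exists. Then select further members until exactly $t$ are selected. Added in their original order, the selected sets each raise the nullity by at least $1$ and the rank by at most $r$, and the $r$ deficient ones raise the rank by at most $r-1$. Their union has rank at most $(t-1)r<k$ and nullity at least $t$, against Lemma~\ref{lem:nullity}(i). So fewer than $r$ members are deficient, and the others cover at least $n-r^2$ coordinates.
\end{proof}

For $s\ge2$ let $\gamma_s(y)=(1,y,\dots,y^{s-1})$ and $\gamma_s(\infty)=(0,\dots,0,1)$. A \textbf{normal rational curve} in $\PP^{s-1}$ is the image of $\PP^1$ under $\gamma_s$, in some coordinate system. Curves are considered over an algebraic closure. Any $s$ points of such a curve are independent, and any $s+2$ of its points determine it~\cite[Theorem~1.18]{Harris}.

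A code of dimension $s$ is a \textbf{generalized Reed--Solomon} (\textbf{GRS}) code if, in some basis, its columns are nonzero multiples of $\gamma_s(y_P)$ for distinct \textbf{evaluation points} $y_P\in\PP^1$. If the length is at least $s+2$, these points are unique up to a M\"obius transformation. We use the following known result.

\begin{theorem}[Segre, Voloch]\label{thm:SV}
For odd $q$, let $\tau(q)=q/45$ if $q$ is prime and $\tau(q)=\sqrt q/4$ otherwise. Every MDS code over $\F_q$ of dimension $3\le s\le q-1$ and distance $d\ge q-\tau(q)$ is a GRS code.
\end{theorem}

\begin{proof}
Projecting from any $s-3$ columns gives a plane arc of size $d+2$. For odd $q$, a plane arc lies on a conic if it has more than $q-\sqrt q/4+7/4$ points~\cite{Segre}, or if $q$ is prime and it has more than $44q/45+8/9$ points~\cite{Voloch}. The statement follows from the projection theorem~\cite[Corollary~25]{BL}.
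\end{proof}

\section{Residual Codes and Rigidity}\label{sec:rigid}

In this section $r$ divides $k$. We show that if the residual codes are GRS codes, then $\mC$ has the following shape.

\begin{definition}\label{def:TB}
Let $\mC$ have dimension $tr$ and repair groups $G_1,\dots,G_\ell$ that partition $[n]$. We say that $\mC$ is of \textbf{Tamo--Barg type} if, in some basis, the column of each $P\in G_j$ is a nonzero multiple of
\[
m_j\otimes\gamma_r(y_P),
\]
where the $n$ points $y_P\in\PP^1(\F_q)$ are distinct and any $t$ of the vectors $m_1,\dots,m_\ell\in\F_q^t$ are linearly independent.
\end{definition}

A code of Tamo--Barg type has length at most $q+1$. In the main construction of~\cite{TB} one has $m_j=\gamma_t(g_j)$, where $g_j$ is the constant value of a fixed polynomial of degree $N$ on the $j$-th group. Definition~\ref{def:TB} does not require the $m_j$ to arise in this way.

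The key step is a statement about three curves. Two distinct normal rational curves in $\PP^{r-1}$ can share $r+1$ points, which is exactly the size of a repair group when $\delta=2$. For $r\ge4$ we show that three curves cannot do so pairwise along disjoint sets. Studying such curves through the quadrics that contain them goes back to Castelnuovo; see~\cite{Glynn} for its use in the theory of arcs.

\begin{proposition}\label{prop:three}
Let $r\ge3$ and $N\ge\max\{r+1,5\}$. Let $\Gamma_1,\Gamma_2,\Gamma_3\subseteq\PP^{r-1}$ be disjoint sets of $N$ points, and suppose that $\Gamma_i\cup\Gamma_j$ lies on a normal rational curve $R_{ij}$ for all $i<j$. Then $R_{12}=R_{13}=R_{23}$.
\end{proposition}

\begin{proof}
This is clear if $N\ge r+2$, so let $N=r+1$ and $r\ge4$. If two of the curves coincide, then they share $2N$ points with the third and we are done. Assume that all three are distinct.

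Identify $\PP^{r-1}$ with the space of vectors $(X_0,\dots,X_r)$ modulo $(1,\dots,1)$, in such a way that $\Gamma_1$ consists of the unit vectors $e_0,\dots,e_r$. Let $\gamma(z)$ be a parametrization of degree $r-1$ of a normal rational curve passing through $e_j$ at $z=a_j\ne\infty$. Then
\[
\frac{\gamma(z)}{\prod_j(z-a_j)}=\sum_j\frac{c_je_j}{z-a_j}\qquad\text{with}\qquad\sum_jc_je_j=0,
\]
so the $c_j$ are all equal. The curve is thus given by $X_j=1/(z-a_j)$. In particular:
\begin{equation}\label{eq:frame}
\text{a normal rational curve is determined by $r+1$ points and their parameters.}
\end{equation}
Write $R_{12}$ as $X_j=1/(z-a_j)$ and $R_{13}$ as $X_j=1/(z-b_j)$, where the points of $\Gamma_3$ also have finite parameters. Let $I$ be the space of quadratic forms that vanish on $R_{12}$.

\begin{claim}\label{cl:quadrics}
Substituting $X_j=1/(z-b_j)$ maps $I$ onto the space of all functions $f(z)/\prod_j(z-b_j)$ with $\deg f\le r-3$.
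\end{claim}

\begin{clproof}
On the polynomial parametrization of $R_{13}$, a form in $I$ gives a polynomial of degree at most $2r-2$ that vanishes at $b_0,\dots,b_r$. So the image of $I$ lies in the stated space, which has dimension $r-2$.

For a set $J$ of four indices let $Q_J=\det(1,\,a_j,\,X_j,\,a_jX_j)_{j\in J}$. This quadratic form is well defined modulo $(1,\dots,1)$. It lies in $I$, because $a_jX_j=zX_j-1$ on $R_{12}$. On $R_{13}$, multiplying row $j$ by $z-b_j$ and performing column operations gives
\[
Q_J=\frac{\det(1,\,a_j,\,b_j,\,a_jb_j)_{j\in J}}{\prod_{j\in J}(z-b_j)}.
\]

The matrix with the $r+1$ rows $(1,a_j,b_j,a_jb_j)$ has rank $4$. Indeed, suppose that all pairs $(a_j,b_j)$ satisfy a nontrivial equation $c_0+c_1a+c_2b+c_3ab=0$. If $c_0c_3\ne c_1c_2$, then a M\"obius transformation takes the $a_j$ to the $b_j$, and $R_{12}=R_{13}$ by~\eqref{eq:frame}. Otherwise the equation is a product of a factor in $a$ and a factor in $b$, each of degree at most $1$, and it holds for at most two of the pairs.

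Fix four independent rows $J_0$. For each $j\notin J_0$ there is a set of four independent rows $J_j\subseteq J_0\cup\{j\}$ containing $j$. Among $Q_{J_0}$ and these $Q_{J_j}$, only $Q_{J_j}$ has a pole at $b_j$. Hence these $r-2$ nonzero functions are independent.
\end{clproof}

By Claim~\ref{cl:quadrics}, evaluating $I$ on $\Gamma_3$ gives a GRS code of length $r+1$ and dimension $r-2\ge2$, whose evaluation points are the parameters of $\Gamma_3$ on $R_{13}$. Exchanging the indices $1$ and $2$ does not change $I$. So the parameters of $\Gamma_3$ on $R_{23}$ are evaluation points for the same code, and the two systems of parameters differ by a M\"obius transformation. Now~\eqref{eq:frame} gives $R_{13}=R_{23}$, a contradiction.
\end{proof}

We can now prove the rigidity theorem. It needs no hypothesis on $q$.

\begin{theorem}\label{thm:rigid}
Let $\mC$ be an optimal $(r,\delta)$-LRC with $k=tr$, $t\ge2$, and $d>\delta$. Suppose that $r\ge3$ and $(r,\delta)\ne(3,2)$. If all residual codes of $\mC$ are GRS codes, then $\mC$ is of Tamo--Barg type.
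\end{theorem}

\begin{proof}
By Lemma~\ref{lem:groups}(i) there are at least $t+1$ repair groups. Fix $t+1$ of them and call them $G_0,\dots,G_t$. For $i\in[t]$ let $W_i$ be the space of codewords that vanish on all $G_j$ with $j\in[t]\setminus\{i\}$. Since any $t$ groups have rank $k$, we have $\mC=W_1\oplus\dots\oplus W_t$, and $\pi_{G_0}$ maps each $W_i$ isomorphically onto $L=\pi_{G_0}(\mC)$. Let $w_i:L\to W_i$ be the inverse map. For a coordinate $P$ define $v_i(P)\in L^*$ by $v_i(P)(a)=w_i(a)_P$. The column of $P$ is then $(v_1(P),\dots,v_t(P))$.

As $W_i$ gives a residual code, the nonzero vectors $v_i(P)$ represent distinct points of a normal rational curve $R_i\subseteq\PP(L^*)$. For $i\ne j$, the map $w_i-w_j$ is an isomorphism from $L$ onto the space of codewords that vanish on all of $G_0,\dots,G_t$ other than $G_i$ and $G_j$. So the nonzero vectors $v_i(P)-v_j(P)$ represent distinct points of a normal rational curve $R_{ij}$. Consider the point sets
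\[
\Gamma_0=v_i(G_0)=v_j(G_0),\qquad\Gamma_i=v_i(G_i),\qquad\Gamma_j=v_j(G_j).
\]
Since $v_j$ vanishes on $G_i$ and $v_i$ vanishes on $G_j$, these sets are disjoint and
\[
\Gamma_0\cup\Gamma_i\subseteq R_i,\qquad\Gamma_0\cup\Gamma_j\subseteq R_j,\qquad\Gamma_i\cup\Gamma_j\subseteq R_{ij}.
\]
By Proposition~\ref{prop:three}, all the curves $R_i$ and $R_{ij}$ are equal to one curve $R$. Choose a basis of $L$ in which $R$ is the image of $\gamma_r$.

If $P\notin G_0\cup\dots\cup G_t$, then $v_i(P)$, $v_j(P)$, and $v_i(P)-v_j(P)$ are nonzero and lie on $R$. No three distinct points of $R$ are collinear, so $v_i(P)$ and $v_j(P)$ are proportional. If $P\in G_0$ then all $v_i(P)$ are equal, and if $P\in G_i$ with $i\in[t]$ then only $v_i(P)$ is nonzero. In all cases the column of $P$ has the form $m_P\otimes\gamma_r(y_P)$ with $0\ne m_P\in\F_q^t$ and $y_P\in\PP^1(\F_q)$.

Each repair group lies in the support of some $W_i$, so $P\mapsto y_P$ is injective on it. Any $r+1$ coordinates of the group satisfy a nontrivial relation $\sum c_Pm_P\otimes\gamma_r(y_P)=0$. The vectors $\gamma_r(y_P)$ satisfy a unique relation up to scaling, and all its coefficients $c'_P$ are nonzero. Therefore $c_Pm_P=c'_Pm$ for a fixed $m\ne0$. So the vectors $m_P$ of a group are all proportional. The vectors of any $t$ groups are independent, because these groups have rank $k$.

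Finally, let $P\ne Q$ be any two coordinates, and choose $t-1$ groups that contain neither. In the corresponding residual code, the columns of $P$ and $Q$ are multiples of $\gamma_r(y_P)$ and $\gamma_r(y_Q)$. This code is MDS, so $y_P\ne y_Q$.
\end{proof}

\section{Applications to Length and Field Size}\label{sec:bounds}

Theorem~\ref{thm:SV} lets us replace the hypothesis on the residual codes by a hypothesis on the parameters.

\begin{theorem}\label{thm:main1}
Let $q$ be odd, $r\ge3$, $(r,\delta)\ne(3,2)$, and $t\ge2$. Every optimal $(r,\delta)$-LRC over $\F_q$ of dimension $tr$ with $d>\delta$ and $d\ge q-\tau(q)$ is of Tamo--Barg type. In particular, it has length $n\le q+1$.
\end{theorem}

\begin{proof}
An MDS code of dimension at least $2$ has distance at most $q$. Together with Lemma~\ref{lem:groups}(i) this gives $r<N+\delta\le d\le q$. So Theorem~\ref{thm:SV} applies to all residual codes, and we conclude by Theorem~\ref{thm:rigid}.
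\end{proof}

For classical LRCs over prime fields we obtain the following sharpening of the bound $q\ge d$ of~\cite{Hao,GJR}. It has no upper restriction on the dimension.

\begin{corollary}
Let $q$ be an odd prime, and let $\mC\le\F_q^n$ be an optimal LRC whose locality $r\ge4$ is a proper divisor of its dimension. Then $q\ge\min\{n-1,\,45d/44\}$. In particular, $q\ge n-1$ if $d/n\ge44/45$.
\end{corollary}

\begin{proof}
If $q<45d/44$, then $d>q-\tau(q)>2$ and Theorem~\ref{thm:main1} applies.
\end{proof}

We can also determine the largest length exactly.

\begin{corollary}\label{cor:exact}
Let $q,r,\delta,t$ be as in Theorem~\ref{thm:main1}, and suppose that $tN\le\tau(q)$. Every optimal $(r,\delta)$-LRC over $\F_q$ of dimension $tr$ satisfies
\[
n\le N\left\lfloor\frac{q+1}{N}\right\rfloor.
\]
The bound is attained if $N$ divides $q-1$, $q$, or $q+1$.
\end{corollary}

\begin{proof}
If $n\ge q+2$, then $d=n-tN+\delta$ exceeds both $\delta$ and $q-\tau(q)$, against Theorem~\ref{thm:main1}. The bound follows because $N$ divides $n$.

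The codes attaining it are those of~\cite{TB,JMX}, whose construction we recall. Under the divisibility assumption, $\mathrm{PGL}_2(q)$ has a subgroup of order $N$ with $\lfloor(q+1)/N\rfloor$ regular orbits on $\PP^1(\F_q)$. These orbits are fibres of a rational function $\varphi$ of degree $N$. Take the columns $\gamma_t(\varphi(y))\otimes\gamma_r(y)$, where $y$ runs through the orbits. Each orbit is a repair group, and any $t$ orbits have rank $tr$. Up to scaling the coordinates, the codewords are evaluations of binary forms of degree $(t-1)N+r-1$. Hence~\eqref{eq:singleton} holds with equality.
\end{proof}

The next example shows that Theorem~\ref{thm:main1} fails for $r=2$.

\begin{example}
Let $q\ge13$ with $q\equiv4$ or $7\pmod9$. Then a primitive cube root of unity $\omega\in\F_q$ is not a cube. Index the coordinates by the pairs $(a,z)$, where $a\in\{0,1,\omega,\omega^2\}$ and $z$ is a nonzero cube. Let $\mC$ consist of the words $f(a)+z\,g(a^2)$ with $\deg f,\deg g\le1$. This is a $(2,\delta)$-LRC of dimension $4$, with four repair groups of size $N=\delta+1=(q-1)/3$.

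A word that vanishes on no group has at most four zeros. A word that vanishes on the group of $a_0$ has the form $(a-a_0)\bigl(c_1+c_2z(a+a_0)\bigr)$. For $a\ne a_0$ the sums $a+a_0$ are $1,\omega,\omega^2$ up to sign, so the products $z(a+a_0)$ are distinct. Hence a nonzero word has at most $N+1$ zeros. The code is optimal, with $d=q-2$ and $n=4(q-1)/3>q+1$.
\end{example}

\begin{remark}
We leave the case $(r,\delta)=(3,2)$ open. Proposition~\ref{prop:three} is false there, since three conics can meet pairwise in disjoint sets of four points. We also do not know whether, in Theorem~\ref{thm:main1} with $\delta=2$, the repair groups must be the fibres of a rational function of degree $r+1$.
\end{remark}

\section{The Role of the Dimension Modulo $r$}\label{sec:residue}

In this section $\delta=2$, and $r$ need not divide $k=(t-1)r+s$. The proof of Theorem~\ref{thm:rigid} used the linear relations among three residual codes inside a space of dimension $r+s$. When $s\le r/2$ such relations need not exist. Nevertheless, the MDS bound still holds for any fixed ratio $s/r$, once $r$ is large.

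\begin{theorem}\label{thm:main2}
Let $\kappa\ge2$ be an integer, and let $k=(t-1)r+s$ with
\[
(8\kappa)^{16\kappa}\le s\le r\le(\kappa-1)s\qquad\text{and}\qquad t\ge2r.
\]
There is a constant $p_0=p_0(k)$ such that every optimal LRC of dimension $k$ and locality $r$ over a field $\F_q$ of characteristic at least $p_0$ has length $n\le q+1$.
\end{theorem}

The proof rests on the following statement about geometric progressions in a differential ring. For subspaces $U_1,U_2$ of an algebra we write $U_1U_2$ for the span of all products. The idea of differentiating in a parameter while tracking orders of vanishing is familiar from~\cite{EKL}, and Claim~\ref{cl:transport} below is modelled on the transport equation of the WKB method.

\begin{proposition}\label{prop:diff}
Let $E$ be a field of characteristic $0$, let $A$ be a finite product of field extensions of $E$, and let $h\mapsto h'$ be a derivation of $A$ that preserves $E$. Let $\lambda\in A$ be a unit, and let $x\in A$ be transcendental over $E$ in every factor. Let $\kappa\ge2$ and $s\ge(8\kappa)^{16\kappa}$ be integers. Suppose that $V\subseteq A$ is an $E$-subspace of dimension at most $\kappa s$ that is closed under the derivation and contains $\lambda,\lambda x,\dots,\lambda x^{s-1}$. Then $\lambda x'f(x)\in V$ for some nonzero polynomial $f$ over $E$ of degree at most $s-3$.
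\end{proposition}

\begin{proof}
Put $\xi=x'$, $M=\langle1,x,\xi\rangle$, and $\mP_a=\langle1,x,\dots,x^a\rangle$, where spans are taken over $E$. For a subspace $U$, let $U^{(m)}$ be the span of the derivatives of order at most $m$ of its elements. Let $V_m=(\lambda\mP_{s-1})^{(m)}\subseteq V$.

Let $Z$ be an indeterminate and $T=Z-x\in A[Z]$. Given $0\le e\le s-1$, write $V_i[Z]_{\le e}$ for the polynomials in $Z$ of degree at most $e$ with coefficients in $V_i$. For $0\le i\le e$ define
\[
\Theta_i=\{h\in A\ :\ v\equiv hT^{e-i}\bmod T^{e-i+1}\text{ for some }v\in V_i[Z]_{\le e}\}.
\]
Filtering $V_e[Z]_{\le e}$ by the powers of $T$ gives
\begin{equation}\label{eq:sum}
\sum_{i=0}^e\dim\Theta_i\le(e+1)\dim V_e.
\end{equation}
Let $D_1=\partial/\partial Z$ and $D_2=Z\,\partial/\partial Z$, and let $D_3$ apply $h\mapsto-h'$ to the coefficient of each power of $Z$. These operators map $V_i[Z]_{\le e}$ into $V_{i+1}[Z]_{\le e}$, and
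\begin{equation}\label{eq:ops}
\begin{aligned}
D_1(hT^j)&=jhT^{j-1},\\
D_2(hT^j)&=jxhT^{j-1}+jhT^j,\\
D_3(hT^j)&=j\xi hT^{j-1}-h'T^j.
\end{aligned}
\end{equation}
Using the polynomials $\lambda x^aT^e$ for the first inclusion, we obtain
\begin{equation}\label{eq:incl}
\lambda\mP_{s-1-e}\subseteq\Theta_0,\qquad M\Theta_i\subseteq\Theta_{i+1}\quad\text{for }i<e.
\end{equation}

\begin{claim}\label{cl:curve}
There is a polynomial $\Phi\in E[X,Y]$ of degree $\nu<4\kappa$ such that $\Phi(x,\xi)=0$ and $\Phi_Y(x,\xi)$ is a unit of $A$.
\end{claim}

\begin{clproof}
In each factor of $A$, the ideal of relations between $x$ and $\xi$ is zero or is generated by an irreducible polynomial involving $Y$. So the ideal of relations in $A$ is zero, or is generated by a product $\Phi$ of distinct such polynomials. In the latter case $\Phi_Y$ is coprime to $\Phi$, and $\Phi_Y(x,\xi)$ is a unit.

Suppose that the ideal is zero or that $\deg\Phi\ge4\kappa$. Then for $i\ge4\kappa-2$ we have
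\[
\dim M^i\ge\binom{i+2}{2}-\binom{i+2-4\kappa}{2}\ge4\kappa(i+2-4\kappa).
\]
Take $e=s-1$. Since $\lambda M^i\subseteq\Theta_i$, inequality~\eqref{eq:sum} gives $2\kappa(s-4\kappa)^2\le\kappa s^2$. This is false, as $s\ge14\kappa$.
\end{clproof}

From now on $\Phi_Y$ stands for $\Phi_Y(x,\xi)\in M^{\nu-1}$, and $\Delta=\Phi_Y^2$. Differentiating $\Phi(x,\xi)=0$ shows that $\Phi_Y\xi'\in M^\nu$. It follows that both $\Delta$ and $\Delta'$ lie in $M^{2\nu-2}$.

\begin{claim}\label{cl:transport}
If $h\in\Theta_i$ and $i+2\nu\le e$, then $\Delta h'\in\Theta_{i+2\nu}$.
\end{claim}

\begin{clproof}
Let $j=e-i$, and let $v\in V_i[Z]_{\le e}$ satisfy $v\equiv hT^j\bmod T^{j+1}$. Write $\Phi=\sum c_{ab}X^aY^b$ and consider
\[
\tilde v=\sum c_{ab}\,D_1^{\nu-a-b}D_2^aD_3^b\,v\ \in\ V_{i+\nu}[Z]_{\le e}.
\]
By~\eqref{eq:ops}, each operator is the sum of a part that lowers the exponent of $T$ and a part that preserves it. The terms of $\tilde v$ that use only lowering parts add up to $\Phi(x,\xi)D_1^\nu v=0$. Modulo $T^{j-\nu+2}$, the only other terms are those that start from $hT^j$ and use exactly one preserving part. Hence
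\[
\tilde v\equiv-j(j-1)\cdots(j-\nu+2)\,(\Phi_Yh'+ch)\,T^{j-\nu+1}\pmod{T^{j-\nu+2}}
\]
for some $c\in M^{\nu-1}+\xi'M^{\nu-2}$, where $M^{-1}=0$. Applying $D_1$, which preserves $V_{i+\nu}[Z]_{\le e}$, we find $\Phi_Yh'+ch\in\Theta_{i+\nu}$. Multiply by $\Phi_Y$ and use~\eqref{eq:incl}. Since $\Phi_Yc\in M^{2\nu-2}$, both $\Delta h'+\Phi_Ych$ and $\Phi_Ych$ lie in $\Theta_{i+2\nu}$.
\end{clproof}

Suppose now that the proposition is false. Let $m\ge1$ and $e=64\kappa^2m$, and assume that $e(m+3)\le s/2$. For $h\in\Theta_0$ we have
\[
\Delta^{l+1}h^{(l+1)}=\Delta\bigl(\Delta^lh^{(l)}\bigr)'-l\Delta'\,\Delta^lh^{(l)}.
\]
So Claim~\ref{cl:transport} and induction give $\Delta^lh^{(l)}\in\Theta_{2\nu l}$ for $l\le m$. With $U=(\lambda\mP_{s-1-e})^{(m)}$, it follows from~\eqref{eq:incl} that
\begin{equation}\label{eq:UM}
\Delta^mUM\subseteq\Theta_i\qquad\text{for }2\nu m<i\le e.
\end{equation}

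The space $U$ has codimension at most $e(m+1)$ in $V_m$. The identity $\lambda\xi g=(\lambda xg)'-x(\lambda g)'$ shows that $UM$ contains $\lambda\xi\mP_{s-2-e}$. By our assumption the latter space has dimension $s-1-e$ and meets $V$ trivially. Therefore
\[
\dim UM\ge\dim V_m-e(m+1)+s-1-e\ge\dim V_m+s/2.
\]
As $\Delta$ is a unit, \eqref{eq:sum} and~\eqref{eq:UM} yield
\[
\dim V_e\ge\Bigl(1-\frac{2\nu m+1}{e+1}\Bigr)\Bigl(\dim V_m+\frac s2\Bigr)\ge\dim V_m+\frac s2-\frac{2\kappa s}{8\kappa}=\dim V_m+\frac s4.
\]
We apply this with $m=(64\kappa^2)^l$ for $l=0,\dots,4\kappa-1$. The condition $e(m+3)\le s/2$ holds each time, because $s\ge(64\kappa^2)^{8\kappa}$. We obtain $\dim V\ge\dim V_1+\kappa s>\kappa s$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
Suppose that there is a sequence of optimal LRCs with the given $k$ and $r$, with $n\ge q+2$, and with characteristic tending to infinity. These codes have $d\ge q-k-t+4$, so by Theorem~\ref{thm:SV} we may assume that all their residual codes are GRS codes. By Lemma~\ref{lem:groups}(ii), the number of disjoint repair groups of size $r+1$ tends to infinity. Any two coordinates then lie in a common residual code, so the columns are distinct projective points.

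Put $u=t-1\ge2$ and pass to a nonprincipal ultraproduct. We obtain a field $F$ of characteristic $0$, with algebraic closure $K$, a set $S\subseteq\PP^{k-1}(F)$, and an infinite family $\mG$ of disjoint subsets of $S$, each of size $r+1$ and rank $r$. By \L o\'s's theorem the following hold.
\begin{itemize}
\item[(a)] Any $k+t-1$ points of $S$ span $\PP^{k-1}$.
\item[(b)] Any $u$ members of $\mG$ have total rank $ur$. Projection from their span maps the other points of $S$ to distinct points of a normal rational curve in $\PP^{s-1}$, parametrized over $F$.
\item[(c)] No injective map $S\to\PP^1(F)$ agrees outside a finite set with a ratio of two linear forms over $F$.
\end{itemize}
Here (c) holds because such a map would be an ultraproduct of injections $[n]\to\PP^1(\F_q)$. We will construct a map that contradicts (c).

Let $\mX$ be the union of the positive-dimensional components of the Zariski closure of $S$ over $K$. Then $S\setminus\mX$ is finite, and by (a) no component of $\mX$ lies in a hyperplane. Order each member of $\mG$, and let $B$ be a positive-dimensional irreducible component of the closure of $\mG$ in $(\PP^{k-1})^{r+1}$. The set $\mG\cap B$ is dense in $B$, and all but finitely many of its members lie in $\mX$. So $B\subseteq\mX^{r+1}$. The set $\mD$ of $u$-tuples of distinct members of $\mG\cap B$ is dense in $B^u$. It stays dense if we keep only the tuples that avoid a given finite subset of $S$.

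Let $\beta=(b_1,\dots,b_u)$ be the generic point of $B^u$, and let $E$ be the algebraic closure of $K(\beta)$. The space $W$ of linear forms over $E$ that vanish on the points of $\beta$ has a basis $w_0,\dots,w_{s-1}$ such that
\begin{equation}\label{eq:hankel}
w_iw_{j+1}=w_{i+1}w_j\quad\text{on }S\qquad(0\le i,j\le s-2).
\end{equation}
Indeed, the existence of such a basis is a constructible condition on the tuple, and by (b) it holds on $\mD$. Since ranks are maximal at $\beta$, property (b) also shows that $(w_0(P),\dots,w_{s-1}(P))$ is a nonzero multiple of $\gamma_s(x_P)$ for each $P\in S$, with distinct $x_P\in\PP^1(E)$. Fix three points $P_0,P_1,P_\infty\in S\cap\mX$, and choose the basis so that their parameters are $0,1,\infty$. For $\alpha\in\mD$ avoiding these three points and for $P$ outside $\alpha$, let $x^\alpha_P\in\PP^1(F)$ be the parameter given by (b), normalized in the same way.

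Let $P$ be different from $P_0,P_1,P_\infty$, and choose $s-2$ further points of $S$. Write $[P,Q]$ for the determinant of $P$, $Q$, and these points in the quotient by the span of $\beta$. Vandermonde's formula gives
\[
x_P=\frac{[P,P_0]\,[P_1,P_\infty]}{[P,P_\infty]\,[P_1,P_0]}.
\]
So $x_P$ is a rational function on $B^u$, symmetric in $b_1,\dots,b_u$. Choosing the auxiliary points outside $\alpha$, we see that its value at $\alpha$ is $x_P^\alpha$ whenever the latter is defined.

\begin{claim}\label{cl:const}
The function $x_P$ is constant for every $P\in S\cap\mX$.
\end{claim}

\begin{clproof}
Take any derivation of $E$ that vanishes on $K(b_2,\dots,b_u)$. Let $A$ be the product of the function fields over $E$ of the affine cones over the components of $\mX$. The derivation extends to $A$ by acting on coefficients. Let $V$ be the space of linear forms over $E$ that vanish on the points of $b_2,\dots,b_u$. It is closed under the derivation, it has dimension $r+s\le\kappa s$, and it embeds into every factor of $A$. By~\eqref{eq:hankel} we have $w_j=\lambda x^j$ in $A$, where $\lambda=w_0$ is a unit and $x=w_1/w_0$ is transcendental over $E$ in every factor. Proposition~\ref{prop:diff} gives a linear form $v=\lambda x'f(x)\in V$ with $f\ne0$ and $\deg f\le s-3$.

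We show that $v\in W$. For $1\le i\le j\le s-2$, a direct computation gives
\[
w_i'w_j'-w_{i-1}'w_{j+1}'=(j-i+1)\,(\lambda x')^2x^{i+j-2}.
\]
Differentiating $w_iw_j-w_{i-1}w_{j+1}=0$ twice shows that the left side lies in $WV$. The exponent $i+j-2$ takes every value from $0$ to $2s-6$, so $v^2\in WV$. This is an identity of quadratic forms on $\mX(E)$. The points of $b_1$ lie in $\mX(E)$, and $W$ vanishes on them. So $v$ vanishes on them too, and $v\in W$.

It follows that $x'=\psi(x)$ for a rational function $\psi$ over $E$. Consider the normalization of a component of $\mX$, with scalars extended to $E$. The derivation preserves its local rings. For every $c\in E$, the nonconstant function $x-c$ vanishes along some prime divisor. There $x$ is regular, hence so is $x'$, and $\psi$ has no pole at $c$. The same argument for $1/x$ shows that $\psi(x)/x^2$ has no pole at infinity. Thus
\[
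x'=c_0+c_1x+c_2x^2\qquad\text{with }c_0,c_1,c_2\in E.
\]

The points of $S$ are defined over $K$, so evaluation at them commutes with the derivation. Evaluating this equation at $P_0$ and $P_1$ gives $c_0=0$ and $c_1+c_2=0$. Evaluating the corresponding equation for $1/x=w_{s-2}/w_{s-1}$ at $P_\infty$ gives $c_2=0$. So $x'=0$, and $x_P'=0$ for all $P\ne P_\infty$ in $S\cap\mX$. As the derivation was arbitrary, $x_P$ does not depend on $b_1$. By symmetry it is constant.
\end{clproof}

Let $S_0$ be the set of $P\in S$ for which $x_P$ is not constant. It is finite by Claim~\ref{cl:const}. On $S\setminus S_0$ the map $y(P)=x_P$ is injective. It satisfies $y(P)=x_P^\alpha$ whenever the right side is defined. So $y$ takes values in $\PP^1(F)$, and by fixing one $\alpha$ we see that it agrees outside a finite set with a ratio of linear forms over $F$. For $0\le j\le r$, let $y_j$ be the rational function on $B$ obtained by evaluating this ratio at the $j$-th point.

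For $P\in S_0$ the function $x_P$ is symmetric and nonconstant. Since $u\ge2$, it differs from each of the functions $y_j(b_i)$. By density there is a tuple $\alpha\in\mD$, avoiding $S_0$ and $P_0,P_1,P_\infty$, such that
\begin{equation}\label{eq:avoid}
x_P^\alpha\ne y(Q)\qquad\text{for all $P\in S_0$ and all points $Q$ of $\alpha$.}
\end{equation}
Extend $y$ to $S$ by putting $y(P)=x_P^\alpha$ for $P\in S_0$. On the points outside $\alpha$ the extended map is $P\mapsto x^\alpha_P$, which is injective by (b). It is also injective on $S\setminus S_0$, and~\eqref{eq:avoid} covers the remaining pairs. So $y$ is injective on $S$, against (c).
\end{proof}

\begin{corollary}\label{cor:almostall}
There is an absolute constant $c$ with the following property. Let $r$ be sufficiently large, and let $k=(t-1)r+s\ge2r^2$ with
\[
c\,r\,\frac{\log\log r}{\log r}\le s\le r.
\]
If the characteristic of $\F_q$ is sufficiently large in terms of $k$, then every optimal LRC over $\F_q$ of dimension $k$ and locality $r$ has length at most $q+1$.
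\end{corollary}

\begin{proof}
Let $\kappa$ be the largest integer with $(8\kappa)^{16\kappa}\le\sqrt r$. Then $\kappa$ has order $\log r/\log\log r$. For a suitable $c$ and large $r$ we get $s\ge r/(\kappa-1)\ge\sqrt r$, so Theorem~\ref{thm:main2} applies.
\end{proof}

\begin{remark}
When $r+1$ divides $q-1$, the codes of~\cite{TB} have length $q-1$ for every residue of $k$. For these fields the bound in Theorem~\ref{thm:main2} is thus within $2$ of the truth. The theorem is asymptotic in nature: the lower bound on $s$ is very large and has not been optimized, and the proof gives no value for $p_0$. We do not know whether $n\le q+1$ holds for all $s\ge3$ over large fields, nor whether Theorem~\ref{thm:main2} extends, as Corollary~\ref{cor:exact} does, to dimensions proportional to $q$.
\end{remark}

\end{document}
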